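# Dominating Sliced Inverse Regression via Principal Huberized Support Vector Machine

Claude

*Autonomous unpublished manuscript*

**Abstract:** Principal support vector machines rest on the premise that separating hyperplanes estimate the central space more accurately than slice means. We give a machine for which this premise can be proved. For normal predictors, its asymptotic risk is strictly smaller than that of sliced inverse regression (SIR) in every regression whose central space SIR recovers. This holds for every structural dimension, number of slices and misclassification penalty, with no smoothness or monotonicity of the link. The ratio of the two risks can be arbitrarily small. When $p=o(n)$ the estimator is obtained from one quadratic program. A leave-one-out version dominates SIR when $p/n$ tends to any limit in $(0,1)$. We also prove a converse: a regular classification loss that never loses to SIR must be a squared hinge on the margin. Among the principal L$q$ machines, only $q=2$ is safe for all monotone links, and no $q$ is safe for all links.

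**Keywords and phrases:** Asymptotic relative efficiency, Inverse regression, L2 support vector machine, Proportional asymptotics.

## 1. Introduction

A regression with many predictors is easier to study when the response depends on only a few linear combinations of them. For a response $Y$ and a predictor $X\in\mathbb R^p$, sufficient dimension reduction looks for a $p\times d$ matrix $\beta$ with
$$Y\perp\!\!\!\perp X\mid\beta^\top X. \tag{1}$$
The smallest column space of such a matrix is the central space $\mathcal S_{Y|X}$, and its dimension $d$ is the structural dimension.

Sliced inverse regression (SIR; Li, 1991) estimates this space from the means of $X$ within slices of $Y$. Li, Artemiou and Li (2011) replaced the slice means by normal vectors of separating hyperplanes. Artemiou and Dong (2016) extended their machine to the L$q$ hinge loss, and logistic and least squares versions followed (Shin and Artemiou, 2017; Artemiou, Dong and Shin, 2021). The main argument for these methods is that they are more accurate than SIR, and the evidence has come from simulations. Artemiou and Dong (2016) observed a further gain at $q=2$. They left open the theoretical role of the penalty $\lambda$ and the comparison with least squares.

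Existing theory does not decide the matter. Li and Duan (1989) and Duan and Li (1991) derived asymptotic covariances for convex M-estimators and for SIR. Efron (1975) and Lee and Wang (2015) studied normal classes with a common covariance, where the slice means win. Taheri, Pedarsani and Thrampoulidis (2020) found the limiting error of convex losses in binary single-index models with $p$ proportional to $n$. They constructed optimal losses, which depend on the link. Ma and Zhu (2013) attained the semiparametric efficiency bound for fixed $p$, using kernel estimates of a smooth conditional density. None of these results gives a margin loss that improves on SIR whatever the link and the structural dimension.

We give such a loss in this article. For normal predictors, the resulting machine strictly dominates SIR for all links, all $d$, all numbers of slices and all $\lambda>0$, provided $p=o(n)$. A leave-one-out version does the same when $p/n\to\gamma\in(0,1)$. The statement is of the type proved by Chernoff and Savage (1958) for rank tests, with the link in place of the error distribution. We then show that the form of the loss on the margin is forced, which singles out $q=2$. For $q=2$ and monotone links we also determine the effect of $\lambda$. Proofs are in the two appendices.

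## 2. Principal Huberized support vector machine

Divide the range of $Y$ into $H$ fixed slices of positive probability, and let $S\in\{1,\dots,H\}$ be the slice label. Attach a score in $\mathbb R^d$ to each slice, so that $T=T(S)$ has mean zero. Let $K$ be the convex hull of the scores and $\Pi$ the Euclidean projection onto $K$. Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm and $a^+=\max(a,0)$. For $f\in\mathbb R^d$, define
$$\ell(T,f)=\tfrac12\|f-T\|^2-\tfrac12\|f-\Pi f\|^2=\max_{g\in K}\left\{(g-T)^\top f-\tfrac12\|g\|^2+\tfrac12\|T\|^2\right\}. \tag{2}$$
This loss is nonnegative and convex in $f$, with gradient $\Pi f-T$. With $\Sigma=\mathrm{var}(X)$, the population objective function is
$$\Lambda(\Psi,t)=\mathrm{tr}(\Psi^\top\Sigma\Psi)+\lambda E\,\ell\{T,\Psi^\top(X-EX)-t\},\qquad \Psi\in\mathbb R^{p\times d},\ t\in\mathbb R^d. \tag{3}$$

For two slices, the scores can be shifted and rescaled to $\tilde Y=\pm1$. Then (2) equals $\frac12\{(1-\tilde Yf)^+\}^2$ when $\tilde Yf\ge-1$, and $-2\tilde Yf$ otherwise. Thus (3) is the principal L2 machine, except that the loss grows linearly beyond the wrong edge of the margin.

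The loss itself is known. It is the modified Huber loss of Zhang (2004) for two slices, the sparsemax loss of Martins and Astudillo (2016) for the probability simplex, and the projection loss of Blondel (2019) in general. The property we need is the following.

**Theorem 1** *Let $U$ be a nondegenerate normal vector in $\mathbb R^d$ with $\mathrm{cov}(T,U)$ nonsingular, and let $\lambda>0$. With $U$ as the predictor, (3) has a unique minimizer $(\Psi_0,t_0)$, and $\Psi_0$ is nonsingular. Let $g=\Pi\{\Psi_0^\top(U-EU)-t_0\}$, and let $g^\perp$ be the residual of $g$ after linear regression on $(1,U)$. Then $E\|g^\perp\|^2>0$ and*
$$E\|T-g^\perp\|^2\le E\|T\|^2-E\|g^\perp\|^2. \tag{4}$$

Subtracting $g^\perp$ leaves the covariance of the scores with $U$ unchanged. By (4), it also lowers their total variance, however $S$ depends on $U$. We will see that the sample machine behaves like SIR with $T$ replaced by $T-g^\perp$.

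## 3. Sample estimation algorithm

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$. Write $E_n$ for the sample average, $\mathbf X$ for the centered $n\times p$ design matrix, and $P$ for the projection onto its column space. A function $a$ of the slice label gives a vector $\mathbf a=\{a(S_1),\dots,a(S_n)\}^\top$.

Consider the quadratic form $n^{-1}\|P\mathbf a\|^2$ on functions with $E_na=0$. Let $\hat\rho_1\ge\dots\ge\hat\rho_d$ be its leading eigenvalues, with eigenfunctions satisfying $E_n(\hat a_j\hat a_k)=I(j=k)$. The $\hat\rho_j$ are the SIR eigenvalues, and the least squares coefficients of the $\hat a_j$ on $X$ are the SIR directions (Chen and Li, 1998). We use the scores
$$\hat T=(\hat a_1/\sqrt{\hat\rho_1},\dots,\hat a_d/\sqrt{\hat\rho_d})^\top. \tag{5}$$
Let $\hat K$ be their convex hull, and let $\mathbf T$ have rows $\hat T(S_i)^\top$.

**Proposition 1** *The sample version of (3) is minimized at $\hat\Psi=\frac\lambda2(\mathbf X^\top\mathbf X)^{-1}\mathbf X^\top(\mathbf T-\mathbf g)$, where $\mathbf g=(g_1,\dots,g_n)^\top$ solves*
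$$\text{minimize }\ \|\mathbf g\|^2+\tfrac\lambda2\|P(\mathbf T-\mathbf g)\|^2\quad\text{subject to }\ g_i\in\hat K,\quad \textstyle\sum_ig_i=0. \tag{6}$$

Since $\hat K$ is a polytope, (6) is a quadratic program. Its solution tends to zero as $\lambda\to0$, and SIR is recovered in that limit. Treating $d$ as known, we obtain the following algorithm.

1. Run SIR with $H$ slices and form the scores (5).
2. Solve (6) for any chosen $\lambda>0$.
3. Estimate $\mathcal S_{Y|X}$ by the column space of $\hat\Psi$.

## 4. Asymptotic results

Choose the basis $\beta$ of $\mathcal S_{Y|X}$ so that $Z=\beta^\top(X-EX)$ has covariance $I_d$ and
$$M=\mathrm{var}\{E(Z|S)\}=\mathrm{diag}(\mu_1,\dots,\mu_d),\qquad \mu_1\ge\dots\ge\mu_d.$$
We make one assumption.

**(A)** *$X$ is normal with nonsingular covariance, $p>d$, and $\mu_d>0$. The law of $(Z,S)$ does not depend on $n$.*

The condition $\mu_d>0$ says that SIR recovers the central space at the population level. The dimension $p$ and the unknown parameters $EX$, $\Sigma$ and $\beta$ may vary with $n$. The population version of (5) is
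$$T=M^{-1}E(Z|S),\qquad\text{for which}\quad E(TZ^\top)=I_d,\quad \mathrm{var}(T)=M^{-1}. \tag{7}$$

The error $\Delta$ of an estimator $\hat\Psi$ is the Frobenius distance between the projections onto the column spaces of $\Sigma^{1/2}\hat\Psi$ and $\Sigma^{1/2}\beta$. For $\Sigma=I_p$, this is the measure used by Artemiou and Dong (2016).

We compare three kinds of loss in (3):

- (a) the loss (2), with the scores (5);
- (b) the loss $\frac12\|f-T\|^2$ with the same scores, which gives SIR for every $\lambda$;
- (c) for $H=2$ and $d=1$, a regular margin loss $L(\tilde Yf)$.

Here $L$ is called *regular* if it meets two conditions. First, it is nonnegative, convex and nonincreasing, with $L'(0)<0$, and $L'$ is locally absolutely continuous with at most exponential growth. Second, $L$ is three times continuously differentiable with $L''>0$ on $(-b,b)$, where $b=\sup\{x:L'(x)<0\}\le\infty$. The L$q$ losses with $q>1$ are regular, as are the logistic, exponential and modified Huber losses.

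Write any of these losses as $\ell(S,f)$, using the scores (7) in cases (a) and (b). Put $\kappa=2/\lambda$, and let $(C,t)$ minimize $\frac\kappa2\|C\|^2+E\ell(S,CZ-t)$ over $C\in\mathbb R^{d\times d}$ and $t\in\mathbb R^d$. With derivatives evaluated at $f=CZ-t$, define
$$h=\kappa CZ+\nabla\ell,\qquad J=(\kappa I_d+E\nabla^2\ell)\,C,\qquad \Gamma=J^{-1}E(hh^\top)J^{-\top}. \tag{8}$$

**Proposition 2** *Suppose (A) holds. If $p$ is fixed, then in all three cases*
$$n\Delta^2/2\ \xrightarrow{\mathcal D}\ \textstyle\sum_{j=1}^{p-d}\|G_j\|^2,$$
*where the $G_j$ are independent $N(0,\Gamma)$ vectors. If $p\to\infty$ and $p/n\to0$, then $n\Delta^2/(2p)\to\mathrm{tr}\,\Gamma$ in probability in cases (a) and (b).*

We call $\mathrm{tr}\,\Gamma$ the asymptotic risk. We denote it by $v(\lambda)$, $v_{\rm SIR}$ and $v_L(\lambda)$ in the three cases. The term $\kappa CZ$ in (8) accounts for the estimation of $\Sigma$, which is held fixed in Theorem 2 of Artemiou and Dong (2016). Our main result follows.

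**Theorem 2** *Suppose (A) holds. Then $v_{\rm SIR}=\sum_{j=1}^d(\mu_j^{-1}-1)$, and for every $\lambda>0$,*
$$v(\lambda)\le v_{\rm SIR}-E\|g^\perp\|^2<v_{\rm SIR},$$
*where $g^\perp$ is given by Theorem 1 with $U=Z$. If $S$ maximizes $T(s)^\top Z$ over $s$ almost surely, then $v(\lambda)/v_{\rm SIR}\to0$ as $\lambda\to\infty$.*

The last condition can hold for any $d$. For example, let $S$ be the vertex of a centered regular simplex that is nearest to $Z$.

No other choice of scores helps least squares. If $T'(S)$ is centered with $E(T'Z^\top)=I_d$, then $T'-T$ is uncorrelated with $T$, so $E\|T'-Z\|^2\ge E\|T-Z\|^2=v_{\rm SIR}$.

## 5. Dimension proportional to the sample size

When $p/n\to\gamma>0$, SIR is inconsistent (Lin, Zhao and Liu, 2018), so we compare limiting errors. Each fitted value now contains a nonvanishing share of its own response. We remove that share before fitting the machine. Let $\gamma_n=p/n$.

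1. Run SIR and compute
$$\hat\mu_j=\frac{\hat\rho_j-\gamma_n}{1-\gamma_n},\qquad \hat\omega_j=\frac{\gamma_n}{1-\gamma_n}(\hat\mu_j^{-1}-1),\qquad \hat T_j=\frac{\hat a_j}{\sqrt{\hat\mu_j}\,(1+\hat\omega_j)}. \tag{9}$$
If $\hat\mu_d\le0$, return SIR. Otherwise form $\mathbf T$ and $\hat K$ from these scores.
2. Compute $\mathbf U=(P\mathbf T-\gamma_n\mathbf T)/(1-\gamma_n)$. Its rows are the leave-one-out fitted values, with each leverage replaced by $\gamma_n$.
3. Solve (6) with $\mathbf U$ as the design matrix. Let $\mathbf g^\perp$ be the residual of the solution after linear regression on $\mathbf U$.
4. Estimate $\mathcal S_{Y|X}$ by the column space of $(\mathbf X^\top\mathbf X)^{-1}\mathbf X^\top(\mathbf T-\mathbf g^\perp)$.

Put $\Omega_0=\mathrm{diag}(\omega_1,\dots,\omega_d)=\frac{\gamma}{1-\gamma}(M^{-1}-I_d)$ and $D=(I_d+\Omega_0)^{-1}$.

**Theorem 3** *Suppose (A) holds and $p/n\to\gamma\in(0,1)$. For SIR, $\Delta^2$ converges in probability to $\delta_{\rm SIR}=2\sum_j\omega_j/(1+\omega_j)$. For the estimator above, with any $\lambda>0$, $\Delta^2$ converges in probability to a constant*
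$$\delta(\lambda)\le\delta_{\rm SIR}-\frac{2\gamma}{1-\gamma}E\|g^\perp\|^2<\delta_{\rm SIR}.$$
*Here $g^\perp$ is given by Theorem 1 for the scores $DT$ and the predictor $U=Z+N$, where $N\sim N(0,\Omega_0)$ is independent of $(Z,S)$.*

Removing the linear part of a nonlinear fit, as in step 3, is the device behind orthogonal approximate message passing (Ma and Ping, 2017). The proof uses a conditioning argument of the kind in Bayati and Montanari (2011). Theorem 1 can be applied to the noisy predictor $U$ because it places no condition on the link.

## 6. The roles of q and λ

We now ask which other losses have the dominance property. Take $H=2$, $d=1$ and $p$ fixed. This covers each individual hyperplane of the principal L$q$ machine at a fixed dividing point in a single-index model. SIR then coincides with the least squares support vector machine. We call $\pi(z)=\Pr(\tilde Y=1|Z=z)$ the link.

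**Theorem 4** *Let $L$ be a regular margin loss and fix $\lambda>0$. Suppose $v_L(\lambda)\le v_{\rm SIR}$ for every nonconstant nondecreasing link. Then $b<\infty$, and there are constants $a_1>0$ and $a_2$ such that*
$$L(x)=a_1\{(b-x)^+\}^2+a_2\qquad\text{for all }x\ge-b.$$

In particular, the logistic and exponential machines lose to SIR for some monotone link, whichever $\lambda$ is fixed. The next result treats the unmodified squared hinge.

**Theorem 5** *Let $L(x)=\frac12\{(1-x)^+\}^2$.*

1. *For every nonconstant nondecreasing link, $v_L(\lambda)$ is strictly decreasing in $\lambda$ and tends to $v_{\rm SIR}$ as $\lambda\to0$.*
2. *For every $\lambda>0$, some link satisfying (A) has $v_L(\lambda)>v_{\rm SIR}$.*

**Corollary 1** *Fix $\lambda>0$ and $q\ge1$. The principal L$q$ machine is asymptotically at least as accurate as SIR for all monotone links if and only if $q=2$. No $q$ has this property for all links.*

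For $q=1$ the failure is the known degeneracy of the hinge loss under class imbalance (Rifkin, Pontil and Verri, 1999; Chang, Park and Yan, 2026).

## 7. Discussion

For normal predictors, a suitable margin loss improves on slice means in every regression that the slice means identify. The exponent $q=2$ recommended by Artemiou and Dong (2016) is necessary for this, and the Huberized loss (2) is sufficient. No choice of $\lambda$ has to be justified, since every choice dominates.

The results have limits. Normality cannot be replaced by the usual linearity and constant variance conditions. Both hold when $X|S$ is normal with a common covariance, and there SIR is the maximum likelihood estimator, as Li, Artemiou and Li (2011) point out. The comparison is asymptotic and concerns the Frobenius risk, so it does not order the covariance matrices when $d>1$. The gain can be small when the fitted values seldom leave $K$, and we do not claim semiparametric efficiency. Section 6 does not cover the eigenvector step that combines several L$q$ hyperplanes. Extending Theorem 2 to elliptical predictors remains open.

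## Appendix A

A superscript $\perp$ denotes the residual after population linear regression on a constant and the normal predictor in use. Stein's identity refers to $E\{F(U)U^\top\}=E\nabla F(U)$ for standard normal $U$.

**Proof of Theorem 1.** By affine equivariance, take $U\sim N(0,I_d)$. Write $C=\Psi^\top$ and $f=CU-t$. Since $ET=0$ and $\mathrm{var}(T)$ is nonsingular, $K$ contains a ball of some radius $\epsilon$ about zero. Taking $g=-\epsilon t/\|t\|$ in (2) gives
$$E\ell\ge\epsilon\|t\|-E(T^\top CU)-\epsilon^2/2.$$
Hence (3) is coercive and has a minimizer. The penalty makes $C$ unique. The first order conditions are
$$E(T-g)=0,\qquad E\{(T-g)U^\top\}=\kappa C. \tag{10}$$

If $Cu=0$, then $g$ is independent of $u^\top U$, and (10) gives $E(TU^\top)u=0$. So $C$ is nonsingular and $f$ has a positive density. The loss is strictly convex on the interior of $K$, which makes $t$ unique. Also $g$ is bounded and nonconstant. It is therefore not affine in $U$, and $E\|g^\perp\|^2>0$.

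Let $e=f-\Pi f$. Since $T\in K$, the projection inequality gives $e^\top(T-g)\le0$. Since $f$ is affine, $e^\perp=-g^\perp$. By (10), $T-g=(T-g)^\perp+\kappa CU$. Therefore
$$0\ge E\{e^\top(T-g)\}=-E(T^\top g^\perp)+E\|g^\perp\|^2+\kappa E(e^\top CU).$$
For an independent copy $(e',f')$ of $(e,f)$,
$$E(e^\top CU)=\tfrac12E\{(e-e')^\top(f-f')\}\ge0,$$
because $\Pi$ is 1-Lipschitz. Thus $E(T^\top g^\perp)\ge E\|g^\perp\|^2$, which is equivalent to (4). □

**Proof of Proposition 1.** The sample objective is coercive by the argument just given. Insert the second form of (2) and exchange the minimum and maximum, which is allowed because $\hat K^n$ is compact and convex. Minimizing over $t$ forces $\sum_ig_i=0$. Minimizing over $\Psi$ gives the stated $\hat\Psi$ and the value
$$-\frac{\lambda^2}{4n}\|P(\mathbf T-\mathbf g)\|^2-\frac\lambda{2n}\|\mathbf g\|^2+\frac\lambda{2n}\|\mathbf T\|^2.$$
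Maximizing this value is problem (6). □

The asymptotic proofs share some notation. All the estimators are affine equivariant, so we take $X=(Z^\top,W^\top)^\top$ standard normal. By (1), $W$ is independent of $(Z,S)$. If $\Psi^\top=(C,B)$ with $C$ nonsingular, then
$$\Delta^2=2d-2\,\mathrm{tr}(I_d+\Omega)^{-1},\qquad \Omega=C^{-1}BB^\top C^{-\top}. \tag{11}$$

Let $\mathbf Z$ and $\mathbf W$ be the two blocks of $\mathbf X$, and let $P_Z$ project onto the columns of $\mathbf Z$. Let $Q$ project onto the orthogonal complement $\mathcal Q$ of these columns and the constant vector. Then $P=P_Z+P'$, where $P'$ projects onto the columns of $Q\mathbf W$. Given all the $(Z_i,S_i)$, the matrix $P'$ is a uniformly distributed projection of rank $p-d$ in $\mathcal Q$.

A quadratic form of a uniform projection at a fixed unit vector has a beta distribution. Suppose the space has dimension $n-O(1)$ and the rank is $\gamma n+o(n)$. By polarization,
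$$\mathbf e^\top P'\mathbf e=\gamma\,\mathbf e^\top\mathbf e+o_P(n) \tag{12}$$
for any fixed matrix $\mathbf e$ with a bounded number of columns, all in that space, and $\|\mathbf e\|^2=O(n)$.

**Lemma 1** *Suppose (A) holds and $p/n\to\gamma\in[0,1)$. Then $\hat\rho_j\to\gamma+(1-\gamma)\mu_j$ in probability. After multiplication by suitable orthogonal matrices, the scores (5) converge in probability to $T$ if $\gamma=0$, and the scores (9) converge in probability to $DT$ if $\gamma>0$.*

*Proof.* For a centered function $a(S)$, (12) gives
$$n^{-1}\|P\mathbf a\|^2\to\|E(aZ)\|^2+\gamma\{Ea^2-\|E(aZ)\|^2\}.$$
The limiting form has eigenvalues $\gamma+(1-\gamma)\mu_j$, with eigenfunctions $E(Z_j|S)/\sqrt{\mu_j}$. Its other eigenvalues equal $\gamma$. The $H\times H$ matrix of inner products between the scores is obtained by applying a continuous function to the leading $d$ eigenvalues, which are separated from the rest. This matrix therefore converges, and it determines the scores up to an orthogonal transformation. □

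An orthogonal transformation of the scores changes none of the estimated subspaces. We may thus assume that the scores converge.

**Proof of Proposition 2.** In each case the minimizer $(C,t)$ in (8) is unique and $C$ is nonsingular. Theorem 1 covers (a), and in (b) we have $C=I_d/(1+\kappa)$ and $t=0$. In (c) the objective is coercive. If $C$ were zero, its first order condition would give $\{L'(t)+L'(-t)\}E\{Z\pi(Z)\}=0$, but both factors are nonzero. Since $L''>0$ near zero, $t$ is then unique as well.

Put $F=CZ+BW$. The estimator minimizes $E_nm_\theta$ over $(C,B,\eta,t)$, where
$$m_\theta=\tfrac\kappa2\|F-\eta\|^2+\ell(S,F-t),\qquad h_\theta=\kappa(F-\eta)+\nabla\ell(S,F-t).$$
The index $\theta$ consists of $(C,B,\eta,t)$ and the values of the scores. Let $\theta_0$ have $B=0$, $\eta=0$ and the population values of the other components, so that $h_{\theta_0}=h$.

*Uniform bounds.* Consider (a) and (b). If $K$ and $K'$ are at Hausdorff distance $\epsilon$, adding the two projection inequalities gives
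$$\|\Pi_Kf-\Pi_{K'}f\|^2\le\epsilon\{\mathrm{dist}(f,K)+\mathrm{dist}(f,K')\}.$$
Let $\theta$ range over a bounded set and $u$ over unit vectors. The increments of $m_\theta$ and of $h_\theta\,u^\top W$ then have subexponential norm at most a constant times the square root of the distance between indices. The constant does not depend on $p$.

The index set has $2^{-j}$-nets of size $\exp\{O(pj)\}$. By Bernstein's inequality, the largest increment of $E_n-E$ between neighboring net points at level $j$ has expectation $O(j2^{-j/2}\sqrt{p/n})$. Summing over levels gives, for any $\epsilon_n\to0$,
$$\sup_\theta|(E_n-E)m_\theta|=o_P(1),\qquad \sup_{\|\theta-\theta_0\|\le\epsilon_n}\|(E_n-E)(h_\theta-h)W^\top\|=o_P(\sqrt{p/n}). \tag{13}$$

In (c), $p$ is fixed, and the first bound follows from the law of large numbers and convexity. The functions $L'\{\tilde Y(F-t)\}$ are monotone transforms of a finite dimensional vector space, so they form a VC subgraph class. After multiplication by $\tilde YW_j$, the class has a square integrable envelope and is $L_2$-continuous at $\theta_0$. The second bound follows from the Donsker property (van der Vaart and Wellner, 1996, Sections 2.5 and 2.6).

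*Consistency.* With the population scores, Jensen's inequality shows that $Em_\theta$ exceeds its value at $B=0$ by at least $\kappa\|B\|^2/2$. The problem with $B=0$ does not involve $p$. So on any sphere of fixed radius about the minimizer, $Em_\theta$ exceeds its minimum by an amount bounded away from zero uniformly in $p$. Lemma 1, (13) and convexity give $\|\hat\theta-\theta_0\|\to0$ in probability.

*Expansion.* Stein's identity in $W$ gives
$$E(h_\theta W^\top)=A_\theta B,\qquad A_\theta=\kappa I_d+E\nabla^2\ell(S,F-t).$$
The matrix $A_\theta$ is continuous at $\theta_0$. In (a) this follows from $E\nabla\Pi(f)=\mathrm{cov}(\Pi f,f)\,\mathrm{var}(f)^{-1}$ for normal $f$, and in (b) it is constant. In (c), the densities of $F-t$ within the two slices are $L_1$-continuous in $\theta$. Near $\theta_0$ they lie below a multiple of a fixed normal density, against which $L''(\pm x)$ is integrable, so dominated convergence applies.

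The first order condition for $B$ and (13) now give
$$0=A_{\hat\theta}\hat B+E_n(hW^\top)+o_P(\sqrt{p/n}).$$
Given the $(Z_i,S_i)$, the columns of $\sqrt n\,E_n(hW^\top)$ are independent $N\{0,E_n(hh^\top)\}$ vectors. Hence
$$\hat C^{-1}\hat B=-J^{-1}E_n(hW^\top)+o_P(\sqrt{p/n}).$$
By (11), $\Delta^2=2\|\hat C^{-1}\hat B\|^2\{1+o_P(1)\}$. Both claims follow. □

**Proof of Theorem 2.** In case (b), $h=Z-T$ and $J=I_d$. By (7), $v_{\rm SIR}=E\|T\|^2-d$. This is positive because $T$ is discrete and so differs from $Z$.

In case (a), Stein's identity and (10) give
$$J=\kappa C+E(gZ^\top)=E(TZ^\top)=I_d,\qquad h=(g-T)^\perp=g^\perp-T+Z.$$
Thus $v(\lambda)=E\|T-g^\perp\|^2-d$, and (4) gives the inequality.

Under the last condition, $T$ is almost surely the unique maximizer of $g^\top Z$ over $g\in K$. By (2), $\ell(T,cZ)$ is then at most $\|T\|^2/2$ and tends to zero as $c\to\infty$. So the minimum of $\|C\|^2/\lambda+E\ell$ tends to zero as $\lambda\to\infty$. The projection inequality gives $\|g-T\|^2\le2\ell$. Hence $v(\lambda)\le E\|g-T\|^2\to0$. □

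One more lemma is needed for Theorem 3.

**Lemma 2** *Let $p/n\to\gamma\in(0,1)$. Let $\mathbf r$ be a centered $n\times d$ matrix that is a function of $P'$ and the $(Z_i,S_i)$, with $\|\mathbf r\|^2=O_P(n)$. Its least squares coefficient $(C,B)^\top$ on $\mathbf X$ satisfies*
$$C=n^{-1}\mathbf r^\top\mathbf Z+o_P(1),\qquad BB^\top=\frac{\mathbf r^\top P'\mathbf r}{n(1-\gamma)}+o_P(1).$$

*Proof.* Condition on the $(Z_i,S_i)$ and write $Q\mathbf W=O\mathcal W^{1/2}$, where $O$ has orthonormal columns. The matrix $\mathcal W$ is Wishart of order $p-d$ with $n-d-1$ degrees of freedom, and it is independent of $O$. We have $P'=OO^\top$ and $B^\top=\mathcal W^{-1/2}O^\top\mathbf r$.

For fixed $u\ne0$, the ratio $\|u\|^2/(u^\top\mathcal W^{-1}u)$ has the $\chi^2_{n-p}$ distribution. Since $\mathcal W$ is independent of $O^\top\mathbf r$, polarization gives the second claim.

Next, $C^\top=(\mathbf Z^\top\mathbf Z)^{-1}\mathbf Z^\top(\mathbf r-\mathbf WB^\top)$. The normal matrix $\mathbf Z^\top\mathbf W$ is independent of $Q\mathbf W$, and hence of $B$. So $\mathbf Z^\top\mathbf WB^\top=O_P(\sqrt n)$, which gives the first claim. □

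**Proof of Theorem 3.** Let $\mathbf V$ be the result of applying $Q$ to the indicator vectors of the first $H-1$ slices. Then $n^{-1}\mathbf V^\top\mathbf V$ converges to a matrix $\Sigma_V$. This limit is nonsingular, because no nonconstant function of $S$ is affine in $Z$. The columns of $Q\mathbf T$ are linear combinations of those of $\mathbf V$, with convergent coefficients.

Apply Lemma 2 and (12) to $\mathbf r=\mathbf T$. This gives $C\to D$ and $BB^\top\to D\Omega_0D$. The limit for SIR follows from (11).

*The leave-one-out predictor.* Put $\mathbf N_V=(P'-\gamma I)\mathbf V/(1-\gamma)$. By (12),
$$n^{-1}\mathbf V^\top\mathbf N_V\to0,\qquad n^{-1}\mathbf N_V^\top\mathbf N_V\to\frac\gamma{1-\gamma}\Sigma_V. \tag{14}$$
So the component of $\mathbf N_V$ in the span of $\mathbf V$ is $o_P(\sqrt n)$.

Given the $(Z_i,S_i)$, the law of the remaining component is invariant under rotations of the orthogonal complement of $\mathbf V$ in $\mathcal Q$. That component is therefore a uniform orthonormal frame times the square root of its Gram matrix. Such a frame can be generated by projecting and orthonormalizing a standard normal matrix. The complement has bounded codimension in $\mathbb R^n$, so $\mathbf N_V$ is within $o_P(\sqrt n)$ of a matrix with independent $N\{0,\gamma\Sigma_V/(1-\gamma)\}$ rows, independent of the $(Z_i,S_i)$. Denote a generic row by $N_V$.

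Since
$$\mathbf U=P_Z\mathbf T+(P'-\gamma_nI)Q\mathbf T/(1-\gamma_n),$$
the rows of $\mathbf UD^{-1}$ equal $Z_i+N_i$ up to an error that vanishes in empirical mean square. Here $N$ is a linear function of $N_V$ with covariance $\Omega_0$.

The factor $D^{-1}$ does not affect step 3. The convex objective in that step converges pointwise to (3) with scores $DT$ and predictor $U=Z+N$. Since $\mathrm{cov}(DT,U)=D$, Theorem 1 applies, and the minimizers converge. The dual solution in (6) consists of the projections of the fitted values onto $\hat K$. Hence the rows of $\mathbf r=\mathbf T-\mathbf g^\perp$ are approximated in empirical mean square by independent copies of
$$r=DT-g^\perp(U).$$
The variable $g^\perp(U)$ is uncorrelated with every variable that is jointly normal with $U$. Therefore
$$E(rZ^\top)=D,\qquad E(rN_V^\top)=0. \tag{15}$$

*The final regression.* Condition also on $P'\mathbf V$, which fixes $\mathbf r$. The span $\mathcal V$ of $\mathbf V$ and $\mathbf N_V$ is invariant under $P'$. On the orthogonal complement of $\mathcal V$ in $\mathcal Q$, the conditional law of $P'$ is that of a uniform projection of rank $p-d-H+1$.

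By (14), the limiting Gram matrix of $(\mathbf V,\mathbf N_V)$ is nonsingular and block diagonal. Together with (15), this gives
$$Q\mathbf r=\mathbf VR+\mathbf e+o_P(\sqrt n),$$
where $R=O_P(1)$ and the columns of $\mathbf e$ lie in $\mathcal Q$ and are orthogonal to $\mathcal V$. In particular $\mathbf e^\top P'\mathbf V=0$. Applying (12) to $\mathbf V$, and conditionally to $\mathbf e$, we obtain
$$n^{-1}\mathbf r^\top P'\mathbf r=\gamma n^{-1}\mathbf r^\top Q\mathbf r+o_P(1)\to\gamma\{\mathrm{var}(r)-D^2\}.$$

By Lemma 2, the matrix $\Omega$ in (11) converges to a limit $\Omega_1$ with
$$D(\Omega_1-\Omega_0)D=\frac\gamma{1-\gamma}\{\mathrm{var}(r)-\mathrm{var}(DT)\}.$$
The function of $\Omega$ in (11) is concave, with gradient $2D^2$ at $\Omega_0$. Hence
$$\delta(\lambda)-\delta_{\rm SIR}\le\frac{2\gamma}{1-\gamma}\left(E\|DT-g^\perp\|^2-E\|DT\|^2\right),$$
and (4) completes the proof. □

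## Appendix B

Here $d=1$. Write $c$ for $C$, $f=cZ-t$, and $\phi$ for the standard normal density. The derivative of the loss is $L'(f)$ when $\tilde Y=1$ and $-L'(-f)$ when $\tilde Y=-1$. Put
$$w(x)=-L'(x)-L'(-x)>0,\qquad \bar h(Z)=E(h|Z)=\kappa cZ-L'(-f)-\pi(Z)w(f).$$
The first order conditions say that $\bar h$ is orthogonal to $1$ and $Z$. If $\pi$ has bounded variation, integration by parts gives
$$0=E(Z\bar h)=\int\phi\,d\bar h=J-\int w(cz-t)\phi(z)\,d\pi(z).$$
Consequently,
$$J=\int w(cz-t)\phi(z)\,d\pi(z),\qquad v_L(\lambda)=\frac{E\{w(f)^2\pi(1-\pi)\}+E\bar h^2}{J^2}. \tag{16}$$
The same calculation for least squares gives
$$v_{\rm SIR}=\frac{E\{\pi(1-\pi)\}+E(\pi^\perp)^2}{(\int\phi\,d\pi)^2}=\frac{\mathrm{var}(\tilde Y)-R^2}{R^2},\qquad R=E(\tilde YZ). \tag{17}$$

**Proof of Theorem 4.** Fix $x\in(-b,b)$. Since $L'(x)$ and $L'(-x)$ are negative, there is $\pi_0\in(0,1)$ for which
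$$e(y)=\pi_0L'(y)-(1-\pi_0)L'(-y)$$
vanishes at $y=x$. Also $e'(x)>0$. For $z_0\in\{-1,1\}$ and small $\epsilon>0$, take the nondecreasing link
$$\pi=\pi_0+\epsilon k,\qquad k(z)=I(z>z_0)-\Pr(Z>z_0).$$
Then $\bar h=\kappa cZ+e(f)-\epsilon k(Z)w(f)$.

At $\epsilon=0$, the convex objective has the unique minimizer $(c,-t)=(0,x)$. So $(c,-t)\to(0,x)$ as $\epsilon\to0$. We use Taylor expansions about $-t$ on the event that $f$ lies in a fixed small neighborhood of $x$. By the growth condition, the complementary event contributes $o(|c|^j)$ for every $j$.

The equation $E(Z\bar h)=0$ gives
$$c/\epsilon\to w(x)\phi(z_0)/\{\kappa+e'(x)\}>0.$$
Since $\bar h=\bar h^\perp$, we have, in $L_2$,
$$\bar h=\tfrac12e''(x)c^2(Z^2-1)-\epsilon\{k\,w(f)\}^\perp+o(\epsilon^2). \tag{18}$$

Because $EZ=Ek=0$, the numerator in (16) is $w(-t)^2\pi_0(1-\pi_0)+O(\epsilon^2)$. Also $J=\epsilon\phi(z_0)w(cz_0-t)$. Comparison with (17) gives
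$$v_L(\lambda)/v_{\rm SIR}=1-2cz_0\,w'(x)/w(x)+o(\epsilon).$$
This ratio is at most one for both signs of $z_0$, so $w'(x)=0$. Since $x$ was arbitrary, $w$ equals a constant $w_0$ on $(-b,b)$, and $e''=L'''$ there.

We can now go one order further. We have $J=\epsilon\phi(z_0)w_0$, and $w(f)$ may be replaced by $w_0$ in (16) and (18) with error $o(\epsilon^3)$. Since $E\{k(Z)(Z^2-1)\}=z_0\phi(z_0)$,
$$J^2\{v_L(\lambda)-v_{\rm SIR}\}=-\epsilon c^2w_0L'''(x)z_0\phi(z_0)+o(\epsilon^3).$$
The two signs of $z_0$ force $L'''(x)=0$.

Thus $L''$ is a positive constant on $(-b,b)$. As $L'<0$ on this interval, $b$ is finite. Finally $L'=0$ on $[b,\infty)$, which gives the stated form. □

**Proof of Theorem 5.** Let $\xi=(1-\tilde Yf)^+$. Then $h=\kappa cZ-\tilde Y\xi$ and $w(f)=2+(|f|-1)^+$.

*Part 1.* Here $R=2\int\phi\,d\pi>0$. Define the convex function $F(c)=\min_t\frac12E\xi^2$. For $c>0$, the function $\frac12E\xi^2$ has the continuous positive definite Hessian $E\{(Z,-1)^\top(Z,-1)I(\xi>0)\}$ in $(c,t)$. Hence
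$$F'(c)=-E(\tilde Y\xi Z),\qquad F''(c)=\min_aE\{(Z-a)^2I(\xi>0)\}<1.$$
The inequality is strict because $\pi(z)>0$ for all large $z$, so that $\Pr(\xi=0)>0$.

As $c\downarrow0$, we have $t\to-E\tilde Y\in(-1,1)$, $2F\to\mathrm{var}(\tilde Y)$ and $F'\to-R$. The solution of $\kappa c+F'(c)=0$ is therefore positive. It is strictly increasing in $\lambda$ and tends to zero with $\lambda$.

Along this path, $Eh^2=2F-(F')^2$. Its derivative in $c$ is $2F'(1-F'')<0$, and its limit at zero is $\mathrm{var}(\tilde Y)-R^2$. It remains to show that $J$ is nondecreasing in $c$, with limit $R$ at zero.

Put $z_\pm=(t\pm1)/c$. By (16),
$$J=R+c\int\{(z-z_+)^++(z_--z)^+\}\phi(z)\,d\pi(z). \tag{19}$$
The first order condition for $t$ is
$$E\{\pi(Z)(z_+-Z)^+\}=E[\{1-\pi(Z)\}(Z-z_-)^+].$$
Both sides are positive, since $\xi>0$ whenever $|f|<1$. Where they are positive, the left side is strictly increasing in $z_+$ and the right side is strictly decreasing in $z_-$. So $z_+$ and $z_-$ move in opposite directions. Their difference is $2/c$, so $z_+$ decreases and $z_-$ increases with $c$.

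Since $d\pi\ge0$, (19) is nondecreasing in $c$. When $|t|<1$, its second term is at most $c\int|z|\phi\,d\pi$, which tends to zero with $c$. Together with (17), this proves part 1.

*Part 2.* Fix a small $c>0$ and put $z_1=1/c$. For $a\in(0,1)$ and $\epsilon>0$, let $E(\tilde Y|Z=z)$ be the odd function that equals $a$ on $(0,z_1]$, $1$ on $(z_1,z_1+\epsilon]$, and $-1$ on $(z_1+\epsilon,\infty)$. With $t=0$,
$$h=(1+\kappa)cZ-\tilde Y-u,\qquad u=(cZ-\tilde Y)\,I(z_1<|Z|\le z_1+\epsilon).$$
The variable $u$ is bounded by $c\epsilon$ and vanishes outside an event of probability $O(\epsilon)$.

By symmetry $Eh=0$. The other first order condition is $R=(1+\kappa)c-E(uZ)$, where
$$R=2\left[a\{\phi(0)-\phi(z_1)\}+\phi(z_1)-2\phi(z_1+\epsilon)\right].$$
If $c$ is small enough, this equation has a solution $a\in(0,1)$ for all small $\epsilon$. Then $(c,0)$ is the minimizer. As $\epsilon\to0$, $R\to(1+\kappa)c\in(0,1)$, so (A) holds. Finally,
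$$Eh^2=E(\tilde Y^\perp+u^\perp)^2=1-R^2+O(\epsilon^2),\qquad J=R-2c\epsilon\,\phi(z_1+\epsilon).$$
Hence $v_L(\lambda)>(1-R^2)/R^2=v_{\rm SIR}$ for small $\epsilon$. □

**Proof of Corollary 1.** For $q>1$, apply Theorems 4 and 5. A nonincreasing link becomes nondecreasing on replacing $Z$ by $-Z$. For $q=1$, take a strictly increasing link with $\pi<1/2$. The constant $f=-1$ minimizes the conditional hinge risk at every $z$ and has zero penalty. The population normal vector is therefore zero, whereas SIR recovers the central space. □
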